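# The Exact Power of Multiple Testing in Sparse Regression with General Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test all $p$ coefficients of a linear model with Gaussian noise and about $k$ rare and weak signals, when the sample size is of the critical order $k\log(p/k)$. The coefficients are independent draws from a known bounded prior. The rows of the design are independent, with bounded fourth moments and sparse eigenvalues bounded above and below. Dependence within a row is otherwise unrestricted. We give a variational formula for the smallest false non-discovery rate under marginal FDR control. The formula is exact whenever a certain convex function is differentiable at one point, and it then also identifies the signals that can be found. It depends on the design only through the joint law of the squared predictors. For identically distributed rows, unit variances and signals of equal size, the Gaussian critical sample size $n^*$ suffices for full power if and only if the row norms concentrate. Below $n^*$ such designs have no power, while the best designs approach power $n/n^*$. For bounded uncorrelated predictors, the optimal polynomial rate of Ji and Zhao is attained above the critical sample size. The results are information-theoretic, and we make no claim about computation.

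## 1 Introduction

Consider the regression model
$$Y=X\beta+z,\qquad z\sim N(0,I_n),$$
with $p$ predictors, and the hypotheses $H_j:\beta_j=0$. Let $S$ be the support of $\beta$, let $k=E|S|$, and let $\mathcal R$ be the set of rejections. When signals are rare and weak (Donoho and Jin, 2004), $S$ cannot in general be recovered exactly. One then limits the proportion of false discoveries (Benjamini and Hochberg, 1995) and tries to miss few signals. We use the marginal rates of Genovese and Wasserman (2002),
$$\mathrm{mFDR}=\frac{E|\mathcal R\setminus S|}{E|\mathcal R|},\qquad \mathrm{mFNR}=\frac{E|S\setminus\mathcal R|}{p-E|\mathcal R|},$$
with $0/0=0$, and we call $E|\mathcal R\cap S|/k$ the power.

Building on Ji and Jin (2012), Ji and Zhao (2014) studied the best mFNR under mFDR control. For $k=p^{1-\vartheta}$ and signals of size $\sqrt{2r\log p}$, they obtained the rate $p^{-\vartheta-(\sqrt r-\sqrt\vartheta)^2}$. Their upper bound needs Gaussian rows with a sparse covariance matrix, and a sample size that exceeds $k$ by a power of $p$. They examined non-Gaussian designs by simulation only. Later power analyses include Ke, Liu and Ma (2020) for $n>p$, and Abraham, Castillo and Roquain (2024) for sequence models. This leaves two questions. How many subjects does optimal testing require? Which features of the design determine that number?

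The critical order is $n\asymp k\log(p/k)$, where undiscovered signals add appreciably to the noise. Sharp answers are known there for independent Gaussian entries. Reeves, Xu and Zadik (2019) found an all-or-nothing transition for binary coefficients, with a converse for $k\le p^{1/2-\delta}$ and large signal-to-noise ratio. Luneau, Macris and Barbier (2020) found the limiting estimation error for finitely supported priors when $\vartheta<1/9$; see also Truong (2021). For structured designs, Abbara et al. (2019) gave empirical evidence that Bayes-optimal thresholds are universal. The universality theorems of Montanari and Saeed (2022), Dudeja, Sen and Lu (2024) and Mesforush and Parhi (2026) concern empirical risk minimizers, and require Gaussian-like projections or specific algebraic or linear structure.

In this article we answer both questions for designs with independent rows, bounded fourth moments and bounded sparse eigenvalues, when the prior is known. The rows need not be identically distributed, and the answer need not be the Gaussian one. We define a convex function $F$ from the prior and the law of the squared predictors. The smallest achievable fraction of missed signals lies between the left and right derivatives of $F$ at $1$. When these agree, there is a weight function $w$ such that, apart from $o(k)$ exceptions, signal $j$ is found exactly when
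$$\beta_j^2\,E[w(x)x_j^2]\ge 2\log(p/k).$$
Here $x$ is a row of $\sqrt nX$. With $w\equiv1$ and unit variances, this is the boundary $r=\vartheta$ of Ji and Zhao.

The difficulty is that fitted values of different sparse models may be far from jointly Gaussian. For example, let the predictors be all interactions of independent random signs. Multiplying every term of the regression function by one fixed interaction gives an equally likely signal whose fitted values have the same absolute value. Our main tool, Lemma 6.2, deals with all such dependence at once. It splits a typical competing model into a part of negligible entropy and a part whose fitted values are conditionally Gaussian.

The proof of that lemma adapts the fingerprint idea of Kleitman and Winston (1982). The likelihood-ratio count that follows it is in the spirit of Scarlett and Cevher (2017). The submodular structure is familiar from multiple-access channels (Tse and Hanly, 1998).

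Section 2 specifies the model and gives the lower bound. Section 3 gives the matching upper bound and the polynomial rate. Section 4 evaluates the formula for several designs, and Section 5 concludes. Proofs are in Section 6.

## 2 The Rare/Weak Model and Lower Bound of mFNR

Let $k=p\pi_1$ and $L=\log(1/\pi_1)$. As $p\to\infty$, we assume
$$
\begin{cases}
\beta_j=\theta_jB_j\sqrt{2L},\qquad \theta_j\overset{iid}\sim\mathrm{Bernoulli}(\pi_1),\qquad B_j\overset{iid}\sim h;\\
h\text{ is a fixed law with bounded support and no mass at }0;\\
k\to\infty,\qquad L\to\infty,\qquad \nu_p:=n/(kL)\to\nu\in(0,\infty).
\end{cases}\tag{2.1}
$$
The variables $(\theta_j)$, $(B_j)$, $X$ and $z$ are independent. In the notation of Ji and Zhao, $\pi_1=p^{-\vartheta}$ and $B_j^2=r/\vartheta$.

The rows $x^{(1)},\dots,x^{(n)}$ of $\sqrt nX$ are independent. Let $x$ be a random vector whose law is the average of their laws. Write $E_x$ for expectation over $x$, and put $\Omega=E_x[xx^T]$. For a constant $M\ge1$ we assume:

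**(A1)** $E_xx_j^4\le M$ for every $j$.

**(A2)** For some $m=m_p\le p$ with $m/k\to\infty$, every principal submatrix of $\Omega$ of order at most $m$ has its eigenvalues in $[1/M,M]$.

Condition (A2) concerns the population matrix, which may be dense or singular.

A *weight* is a measurable function $w:\mathbb R^p\to(0,1]$. Put $I_j(w)=E_x[w(x)x_j^2]$. For $t\ge0$ and $B\sim h$, define
$$
F_p(t)=\sup_w\Big\{\frac1p\sum_{j=1}^pE\big(t-B^2I_j(w)\big)_+-\frac{\nu_p}2E_x\big[w-1-\log w\big]\Big\}.\tag{2.2}
$$
One may read $1/w(x)$ as the residual variance of a subject with predictors $x$, after the discoverable signals have been removed. Replacing $w$ by its conditional expectation given $(x_1^2,\dots,x_p^2)$ does not lower the objective. Hence $F_p$ depends on the design only through the law of the squared predictors.

Each $F_p$ is convex, nondecreasing and 1-Lipschitz, with $F_p(0)=0$. Every sequence of models therefore has a subsequence along which
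$$F_p\to F\quad\text{pointwise}.\tag{2.3}$$

**Theorem 2.1.** *Assume (2.1), (A1), (A2) and (2.3), and fix $\alpha\in(0,1)$. Every procedure with $\mathrm{mFDR}\le\alpha$ satisfies*
$$\liminf_{p\to\infty}\ \mathrm{mFNR}/\pi_1\ \ge\ F'(1-).$$

The procedure may be randomized, and it may use the prior and the law of the design. Since $F'(1-)\ge F(1)$, full power is impossible when $F(1)>0$.

## 3 The Oracle Rule and Upper Bound

Let $fdr_j=P(\theta_j=0\mid X,Y)$. The oracle rule is
$$\mathcal R_\alpha=\{j:fdr_j\le\alpha\}.$$
It minimizes the weighted Hamming loss of Ji and Zhao with weight $\lambda=(1-\alpha)/\alpha$. It uses the prior, but not the law of the design.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the rule $\mathcal R_\alpha$ has $\mathrm{mFDR}\le\alpha$ and*
$$\limsup_{p\to\infty}\ \mathrm{mFNR}/\pi_1\ \le\ F'(1+).$$
*Suppose also that $F$ is differentiable at $1$. Then the optimal power tends to $1-F'(1)$ for every $\alpha$. Moreover, for any weights $w_p$ that attain $F_p(1)$ up to $o(1)$,*
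$$E\,\big|\mathcal R_\alpha\,\triangle\,\{j:\beta_j^2I_j(w_p)\ge2L\}\big|=o(k).$$

Differentiability is the generic case. Let the rows be identically distributed, and multiply the sample size by $\varrho$ while keeping the raw effects $\beta/\sqrt n$ fixed. This replaces $\nu$ by $\varrho\nu$ and $B^2$ by $\varrho B^2$, and so it replaces
$$F(t)\quad\text{by}\quad\varrho F(t/\varrho).\tag{3.1}$$
The optimal power therefore tends to $1-F'(1/\varrho)$ for all but countably many $\varrho$.

When the power tends to one, the next question is the rate.

**Theorem 3.2.** *Assume (2.1) and (2.3) with $\pi_1=p^{-\vartheta}$ and $0<\vartheta<1$. Let the rows be identically distributed, with $\Omega=I_p$ and $\max_j|x_j|\le M$. Put $r=\vartheta\operatorname{ess\,inf}B^2$. If $F$ vanishes in a neighborhood of $1$, then $r>\vartheta$, and for every $\alpha\in(0,1)$,*
$$\inf_{\mathrm{mFDR}\le\alpha}\mathrm{mFNR}=p^{-\vartheta-(\sqrt r-\sqrt\vartheta)^2+o(1)}.$$
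*If $F(1)>0$, the infimum is of order $p^{-\vartheta}$.*

Thus, for these designs, the rate of Ji and Zhao survives down to a critical multiple of $k\log(p/k)$. Below that multiple, the mFNR has the same order as for the rule that rejects nothing.

## 4 Examples

In this section we assume (2.1), (A1), (A2), and $E_xx_j^2=1$ for all $j$. Restricting (2.2) to constant weights gives
$$F^\circ_\nu(t)=\sup_{0<w\le1}\Big\{E(t-B^2w)_+-\frac\nu2(w-1-\log w)\Big\}.$$

**Corollary 4.1.** *We have $\liminf F_p\ge F^\circ_\nu$. If $\|x\|^2/p\to1$ in probability, then $F_p\to F^\circ_\nu$.*

For finitely supported $h$, the function $F^\circ_\nu$ is a dual form of the Gaussian formula of Luneau, Macris and Barbier (2020). The corollary extends that formula to every sublinear sparsity and to all designs of this section with concentrated row norms. These include correlated Gaussian predictors, all $\pm1$ predictors, and the correlated uniform design simulated by Ji and Zhao.

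Now let $B^2\equiv R>1$. Define $\nu^*$ by
$$\frac{\nu^*}2\log\Big(1+\frac{2R}{\nu^*}\Big)=1,$$
and put $n^*=\nu^*kL$.

**Corollary 4.2.** *Let $B^2\equiv R>1$, and let the rows be identically distributed. Consider the optimal power subject to $\mathrm{mFDR}\le\alpha$.*

*(a) If $\|x\|^2/p\to1$ in probability, it tends to $1$ for $\nu>\nu^*$ and to $0$ for $\nu<\nu^*$.*

*(b) Otherwise, there is a $\nu>\nu^*$ for which it does not tend to $1$.*

*(c) For $\nu<\nu^*$, the supremum of its upper limit over all designs of this section is $\nu/\nu^*$.*

Concentration of row norms is therefore exactly what the Gaussian sample size requires. By (c), the all-or-nothing transition is a property of the design, and it can be avoided. The bound in (c) is approached by measuring one group of predictors on most subjects and the remaining predictors on the other subjects.

## 5 Conclusion

For sparse regression with independent rows satisfying (A1) and (A2), formula (2.2) determines the limiting power of optimal multiple testing, except at its points of non-differentiability. Correlations and nonlinear dependence among predictors affect this limit only through the joint law of their squares.

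The oracle rule needs the prior, and we do not know how to compute it efficiently at these sample sizes. Deterministic designs are not covered, because (A2) cannot hold for the sample Gram matrix when $n\asymp kL$. The polynomial rate in Theorem 3.2 is proved only for bounded uncorrelated predictors.

## 6 Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(e^{-\sqrt k})$. All $o(1)$ terms are deterministic, and uniform over the vectors and sets under discussion. By a diagonal argument, a bound that holds w.o.p. for every fixed tolerance also holds w.o.p. with tolerance $o(1)$. Constants $C$ may depend on tolerances already fixed. We use the Hoeffding, Bernstein, Efron–Stein, symmetrization and contraction inequalities as in Boucheron, Lugosi and Massart (2013).

Round $B_j$ away from zero to a multiple $\bar B_j$ of $1/L$, and put $a_j=\theta_j\bar B_j\sqrt{2L/n}$. The nonzero $a_j$ lie in a set $\Lambda\subset[-K/\sqrt k,K/\sqrt k]$, where $K$ is a constant and $|\Lambda|\le CL$. Let $\mathcal V$ be the set of vectors with at most $2k$ nonzero entries, all in $\Lambda$. Then
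$$\#\{b\in\mathcal V:\|b\|_0=l\}\le(ep/l)^l|\Lambda|^l\le e^{lL+o(kL)}.\tag{6.1}$$
If $|S|\le2k$, then $Y_i=a^Tx^{(i)}+z_i+e(x^{(i)})$, where $e(x)=(\beta/\sqrt n-a)^Tx$ has $\|e\|_{L^2}=O(1/L)$. Norms in $L^q$ refer to the law of $x$.

Write $\langle b,c\rangle=b^T\Omega c$, and let $b_G$ be the restriction of $b$ to $G$. For $G\subset\operatorname{supp}b$, put
$$v_{b,G}(x)=\sum_{j\in G}b_j^2x_j^2,\qquad \Gamma_t(b,G)=\frac{t|G|}k-\frac{\nu_p}2E_x\log(1+v_{b,G}).$$

Condition (A2) gives, for complex $f$ and $|J|\le m$,
$$\sum_{j\in J}|E_x[fx_j]|^2\le M\|f\|_{L^2}^2.\tag{6.2}$$
Since $m/k\to\infty$, for fixed $\lambda>0$ and bounded $\|f\|_{L^2}$ the *list*
$$\mathcal L(f,\lambda)=\{j\le p:|E_x[fx_j]|\ge\lambda/\sqrt k\}$$
has $O(k)$ elements. Also $\|\Omega\|\le M\lceil p/m\rceil$ and $\operatorname{tr}\Omega\le Mp$, so
$$\pi_1\|\Omega\|\to0,\qquad \|\Omega\|_F^2/p^2\to0.\tag{6.3}$$
Finally, define
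$$\Delta(J)=\sup_{|f|\le1}\ \frac1k\sum_{j,l\in J,\ j\ne l}|E_x[fx_jx_l]|^2.$$

Theorems 2.1 and 3.1 rest on three lemmas.

**Lemma 6.1.** *Let $w_p$ be deterministic weights, and let $a^0$ be the restriction of $a$ to $\{j:\bar B_j^2I_j(w_p)<1\}$. The following hold w.o.p.*

*(a) $|S|=k+o(k)$, and the empirical law of $(B_j)_{j\in S}$ is within $o(1)$ of $h$ in Kolmogorov distance.*

*(b) $\Delta(S)=o(1)$.*

*(c) Uniformly in $w$ and $t\in[0,2]$,*
$$\frac1k\sum_{j\in S}(t-\bar B_j^2I_j(w))_+=\frac1p\sum_jE(t-B^2I_j(w))_++o(1).$$
*Consequently, $\max_{G\subset S}\Gamma_t(a,G)=F_p(t)+o(1)$.*

*(d) $a^Tx=\zeta_1+\zeta_2$, with $\|\zeta_1\|_{L^4}\le C$ and $\|\zeta_2\|_{L^2}=o(1)$.*

*(e) $E_x[w_p\,(x^Ta^0)^2]=\sum_j(a_j^0)^2I_j(w_p)+o(1)$.*

**Proof of Lemma 6.1.** Each property survives a change in $o(k)$ coordinates of $\beta$. For (b), this follows from (6.2) with $fx_l$ in place of $f$.

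It is then enough that the properties hold jointly with probability at least $1/2$. Indeed, let $d$ be the Hamming distance from $\beta$ to the set where they hold. Its Doob martingale has increments bounded by $1$, with conditional variances at most $\pi_1$. Hence $\operatorname{Var}d\le k$ and $Ed\le\sqrt{2k}$. The inequality of Freedman (1975) gives
$$P(d>Ed+u)\le\exp\{-u^2/(2k+2u/3)\},$$
and we take $u=k^{0.9}$.

Part (a) is the law of large numbers.

For (c), rounding changes the left side by $O(1/L)$, and both sides are Lipschitz in $t$. Fix $t$, and let $\sigma_j$ be random signs. By symmetrization and contraction, the expected uniform error is at most
$$\frac C{\sqrt k}+\frac CkE\sup_w\Big|\sum_j\sigma_j\theta_jB_j^2I_j(w)\Big|\le\frac C{\sqrt k}+\frac CkEE_x\Big|\sum_j\sigma_j\theta_jB_j^2x_j^2\Big|\le\frac C{\sqrt k}.$$
The last assertion of (c) follows from $\nu_pa_j^2/2=\bar B_j^2/k$ for $j\in S$ and the identity
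$$\log(1+v)=\min_{0<w\le1}\{wv+w-1-\log w\}.\tag{6.4}$$

For (d), we have $\langle Ea,Ea\rangle\le K^2\pi_1\|\Omega\|\to0$. Expanding the fourth power gives $EE_x[x^T(a-Ea)]^4\le C$. Apply Markov's inequality.

For (e), the mean of $a^0$ is negligible in the same way. The centered coordinates are independent, with variances at most $K^2/p$. Since $0\preceq E_x[w_pxx^T]\preceq\Omega$, the off-diagonal part of the quadratic form has second moment at most $2K^4\|\Omega\|_F^2/p^2\to0$.

For (b), assume $|S|\le2k$, and let $\mathcal X=\{x:p^{-1}\sum_jx_j^4\le T\}$. By (6.2) and Cauchy–Schwarz, the part of $f$ outside $\mathcal X$ contributes $O(T^{-1/2})$. We may therefore fix $T$ and take $f$ supported on $\mathcal X$.

Put $\tilde\theta_j=\theta_j-\pi_1$. Then $\theta_j\theta_l\le\tilde\theta_j\tilde\theta_l+\pi_1(\theta_j+\theta_l)$. The second term contributes at most $C\pi_1\|\Omega\|\to0$. The first contributes at most the operator norm, on $L^2(\mathcal X)$, of the kernel
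$$\mathcal K(x,x')=\frac1k\sum_{j\ne l}\tilde\theta_j\tilde\theta_l\,x_jx_j'\,x_lx_l'.$$
It suffices to show that $E\operatorname{tr}\mathcal K^4\to0$.

Take independent copies $x^1,\dots,x^4$ of $x$, put $x^5=x^1$, and expand
$$\operatorname{tr}\mathcal K^4=E_x\prod_{s=1}^4\mathcal K(x^s,x^{s+1})1_{\mathcal X}(x^s).$$
A term has nonzero mean only if every index occurs at least twice. By (A1), terms with at most three distinct indices contribute $O(1/k)$.

In the other terms, each of four indices occurs in two different factors. Up to $O(1/p)$, their sum is a bounded combination of expectations, over $\mathcal X^4$, of products of four variables
$$\rho_{ss'}=\frac1p\sum_jx_j^sx_j^{s+1}x_j^{s'}x_j^{s'+1},\qquad s\ne s'.$$
On $\mathcal X^4$, Hölder's inequality gives $|\rho_{ss'}|\le T$. At least two of the copies appear to the first power in $\rho_{ss'}$, so $E_x\rho_{ss'}^2\le C\|\Omega\|_F^2/p^2\to0$. This proves (b). ∎

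**Lemma 6.2.** *For each sequence $\rho_p\to0$ there is a sequence $\eta_p\to0$, with $\eta_p\ge1/L$, that has the following property. For all $r_1,r_2\in\mathcal V$ there is a family $\mathcal C(r_1,r_2)\subset\mathcal V$ of size at most $e^{\eta_pkL}$. For every $b\in\mathcal V$ with $\Delta(\operatorname{supp}b)\le\rho_p$, there is a set $G\subset\operatorname{supp}b\setminus\operatorname{supp}r_1$ such that $c=b-b_G$ belongs to $\mathcal C(r_1,r_2)$ and:*

*(i) $|\langle b_G,r\rangle|\le\eta_p$ for $r=r_1,r_2,c$.*

*(ii) With $U=x^T(r_1-c)$, $V=x^Tb_G$ and $v=v_{b,G}$,*
$$\Big|E_x\Big[e^{\mathrm it_1U}(s-v)_+\big(e^{\mathrm it_2V+t_2^2v/2}-1\big)\Big]\Big|\le\eta_p\qquad\text{whenever }|t_1|,|t_2|,s\le1/\eta_p.$$

The triples $(U,V,v)$ are tight, and the integrand in (ii) is bounded and continuous. In any weak limit the expectation therefore vanishes for all $t_1,t_2,s$. The functions $(s-v)_+$ determine locally finite measures on $[0,\infty)$. Hence
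$$\text{in every weak limit,}\quad V\mid(U,v)\sim N(0,v).\tag{6.5}$$

**Proof of Lemma 6.2.** It suffices to prove the lemma with a fixed $\eta$ in place of $\eta_p$, for all large $p$.

Start from $G=\operatorname{supp}b\setminus\operatorname{supp}r_1$. There are $e^{O(k\log L)}$ possibilities for the initial $c$. We will prove the following claim.

*Claim.* There is a $\kappa=\kappa(\eta)>0$ such that, for each sufficiently small fixed $\gamma>0$ and all large $p$, the following holds. If (i) or (ii) fails, then some list of size $O(k)$ contains at least $\kappa k$ elements of $G$. This list belongs to a collection of $e^{3\gamma kL+o(kL)}$ lists determined by $(r_1,r_2,c)$.

Given the claim, move the coordinates in the list from $G$ to $c$, and repeat. Specifying these coordinates and their values takes $e^{O(k\log L)}$ choices. The process stops within $2/\kappa$ rounds. The final $c$ therefore has at most $\exp\{6\gamma kL/\kappa+o(kL)\}$ possible values. Taking $\gamma\le\eta\kappa/7$ proves the lemma.

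We use one elementary fact. If $\|D\|\le C_0$ and $\sum_{j\in G}|b_j||D_j|\ge\eta'$, then
$$\#\Big\{j\in G:|D_j|\ge\frac{\eta'}{4K\sqrt k}\Big\}\ge\Big(\frac{\eta'}{2KC_0}\Big)^2k.\tag{6.6}$$
Indeed, the other coordinates contribute at most $\eta'/2$ to the sum, and Cauchy–Schwarz applies to these.

If (i) fails, apply (6.6) to $D_j=E_x[(x^Tr)x_j]$. A list $\mathcal L(x^Tr,\lambda)$ then proves the claim. Suppose now that (ii) fails.

*Step 1: many coordinates have a large derivative.* Put $f=e^{\mathrm it_1U}$, $g=(s-v)_+$ and
$$P_t=\prod_{j\in G}(1+\mathrm itb_jx_j).$$
A superscript in parentheses on a product will mean that the indicated factors are omitted.

For real $y$ we have $|\log(1+\mathrm iy)-\mathrm iy-y^2/2|\le|y|^3/3$. Also $|P_t|\le e^{t^2v/2}$, which is bounded where $g\ne0$. Replacing the exponential in (ii) by $P_{t_2}$ therefore changes the expectation by at most $CE_x\sum_j|b_jx_j|^3=O(k^{-1/2})$.

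Writing $P_{t_2}-1$ as the integral of its derivative, we find $|t|\le1/\eta$ such that
$$\sum_{j\in G}|b_j||D_j|\ge\eta^2/2,\qquad D_j=E_x[fg\,x_jP_t^{(j)}].$$
Since $|P_t^{(j)}-P_t|\le|tb_jx_jP_t|$, we have $D_j=E_x[fgP_tx_j]+O(k^{-1/2})$. Thus (6.2) bounds $\|D\|$ by a constant depending on $\eta$. By (6.6), at least $2\kappa k$ coordinates satisfy $|D_j|\ge2\lambda/\sqrt k$, where $\kappa$ and $\lambda$ do not depend on $\gamma$.

*Step 2: a small sample of $G$ determines these derivatives.* Let $\xi_j$, $j\in G$, be independent Bernoulli$(\gamma)$ variables, and let $A=\{j:\xi_j=1\}$. Put
$$Q=\prod_{j\in G}\Big(1+\frac{\mathrm itb_j\xi_jx_j}\gamma\Big),\qquad \hat v=\frac{v_{b,A}}\gamma,\qquad \hat D_j=E_x[fg\,x_jQ^{(j)}].$$
We have $|Q|\le e^{t^2\hat v/(2\gamma)}$ and $\hat v\le v/\gamma$. So $|Q|\le C$ wherever $v\le s$ or $\hat v\le s$.

The variable $\hat D_j$ has mean $D_j$ and is affine in each $\xi_l$. The Efron–Stein inequality gives
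$$\sum_jE_\xi|\hat D_j-D_j|^2\le\frac CkE_\xi\sum_{j\ne l}\big|E_x[fg\,x_jx_lQ^{(jl)}]\big|^2.$$
Write $Q^{(jl)}=Q(1+\varepsilon_j)(1+\varepsilon_l)$, where $|\varepsilon_j|\le C|x_j|/\sqrt k$, and expand. The contributions to the inner sum are as follows.

- The term without $\varepsilon$ contributes at most $Ck\Delta(G)$, because $fgQ$ is bounded.
- The term with $\varepsilon_l$ alone contributes at most $M\sum_l\|fgQx_l\varepsilon_l\|_{L^2}^2\le C$, by (6.2) and (A1). The same holds for $\varepsilon_j$ alone.
- The term with $\varepsilon_j\varepsilon_l$ contributes at most $(2k)^2(C/k)^2$.

Hence $\sum_jE_\xi|\hat D_j-D_j|^2\le C(\rho_p+1/k)\to0$. In addition, $E_\xi\|\hat v-v\|_{L^2}^2=O(1/k)$.

We can therefore fix $A$ with $|A|\le3\gamma k$ for which both errors are $o(1)$. The function $\hat f=f\,(s-\hat v)_+Q$ is bounded and within $o(1)$ of $fgQ$ in $L^2$. For $j\notin A$ we have $Q^{(j)}=Q$. Using (6.2), we obtain
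$$\sum_{j\in G\setminus A}|E_x[\hat fx_j]-D_j|^2=o(1).$$
Rounding $t_1,t,s$ to multiples of $1/k$ changes $\hat f$ by $O(k^{-1/2})$ in $L^2$, so this bound persists.

Thus $\mathcal L(\hat f,\lambda)$ contains at least $(2\kappa-3\gamma-o(1))k\ge\kappa k$ elements of $G$. The list is determined by $r_1$, $c$, $b_A$ and the three rounded numbers. Counting the possible $b_A$ by (6.1) proves the claim. ∎

Given $(X,Y)$, draw $\beta'$ from the posterior, independently of $\beta$. Let $b$ and $S'$ be its rounded vector and its support. The law of $(\beta,\beta',X,Y)$ is unchanged when $\beta$ and $\beta'$ are exchanged.

**Lemma 6.3.** *W.o.p.,*
$$\Gamma_1(a,S\setminus S')\ge F_p(1)-o(1)\qquad\text{and}\qquad\|(a-b)_{S\cap S'}\|=o(1).$$

**Proof of Lemma 6.3.** Apply Lemma 6.1 with weights $w_p$ that attain $F_p(1)$ up to $o(1)$. Take $\rho_p$ in Lemma 6.2 from Lemma 6.1(b). Let $\phi_s$ be the $N(0,s)$ density, and let $\Pi$ be the posterior mass function of the rounded vector.

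*Step 1: the truth has small posterior mass.* We show that w.o.p.
$$\Pi(a)\le\exp\{-kL(F_p(1)-o(1))\}.\tag{6.7}$$
Put $a^1=a-a^0$. Conditioning on $a^1$ and applying Bayes' formula gives
$$\Pi(a)\le\Big(\frac{\pi_1}{1-\pi_1}\Big)^{\|a^0\|_0}\ \frac{p(Y\mid X,a)}{p(Y\mid X,a^1)}.$$
Fix a small $\xi>0$, and let $g_x$ be the mixture of $\phi_{1/w_p(x)}$ and the Cauchy density, with weights $1-\xi$ and $\xi$. Put $W_i=Y_i-(a^1)^Tx^{(i)}$. Markov's inequality for likelihood ratios shows that, outside an event of probability $2e^{-k}$,
$$p(Y\mid X,a)\le e^k\prod_i\phi_1(z_i),\qquad p(Y\mid X,a^1)\ge e^{-k}\prod_ig_{x^{(i)}}(W_i).$$
The first product equals $(2\pi e)^{-n/2}e^{o(n)}$ w.o.p.

For the second product, condition on a $\beta$ satisfying Lemma 6.1. We have $0\le-\log g_x(W)\le\log\{\pi(1+W^2)/\xi\}$. So $-\log g_x(W)$ has a bounded exponential moment under the average law of a row. By the arithmetic–geometric mean inequality, a product of moment generating functions over the rows is at most the $n$th power of their average. Chernoff's bound therefore shows that $-n^{-1}\sum_i\log g_{x^{(i)}}(W_i)$ is w.o.p. at most its mean plus $\xi$.

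Using the Gaussian component of $g_x$ and Lemma 6.1(e), this mean is at most
$$\tfrac12E_x\log(2\pi/w_p)+\tfrac12E_xw_p+\tfrac12\sum_j(a_j^0)^2I_j(w_p)-\log(1-\xi)+o(1).$$
Combining these bounds gives
$$-\frac{\log\Pi(a)}{kL}\ge\frac1k\sum_{j\in S}(1-\bar B_j^2I_j(w_p))_+-\frac{\nu_p}2E_x[w_p-1-\log w_p]-O(\xi)-o(1).$$
Lemma 6.1(c) now yields (6.7).

*Step 2: every part of the truth improves the fit.* Apply Lemma 6.2 to each $a_H$, $H\subset S$, with $r_1=r_2=0$. The family $\mathcal C(0,0)$ is deterministic. The probability that $S$ contains the support of a member with at least $2\eta_pk$ nonzero entries is at most $e^{\eta_pkL}\pi_1^{2\eta_pk}\le e^{-k}$. So w.o.p. the part removed from each $a_H$ has $o(k)$ entries. By (6.5), every weak limit $(V,v)$ of $(x^Ta_H,v_{a,H})$ then satisfies $V\mid v\sim N(0,v)$.

Define
$$\ell(v,V,W)=\log\frac{\phi_1(W-V)}{\phi_{1+v}(W)},$$
and let $\ell_T$ be $\ell$ truncated to $[-T,T]$. Suppose that $V\mid v\sim N(0,v)$, that $Ev\le C$, and that $z$ is an independent standard normal variable. Then $\ell(v,V,V+z)$ has mean $\frac12E\log(1+v)$ and bounded second moment. Given $\xi>0$, choose $T$ so that $e^{-T}\le\xi$ and truncation changes this mean by at most $\xi$.

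For $u\in\mathcal V$ and $G\subset\operatorname{supp}u$, consider the inequality
$$\sum_i\ell_T\big(v_{u,G}(x^{(i)}),\ u_G^Tx^{(i)},\ Y_i-(u-u_G)^Tx^{(i)}\big)\ \ge\ \frac n2E_x\log(1+v_{u,G})-3\xi n.\tag{6.8}$$
For $u=a$, passing to weak limits shows that the conditional mean of the left side, given $\beta$, exceeds the right side by at least $\xi n$ for large $p$. This is uniform in $G$, since $\ell_T$ is bounded and continuous and $\log(1+v)$ is uniformly integrable. There are at most $2^{2k}$ sets $G$, and $n/k\to\infty$. Hoeffding's inequality thus gives (6.8) for $u=a$ and all $G\subset S$, w.o.p.

By exchangeability, Lemma 6.1, (6.7) and (6.8) also hold for $b$, w.o.p.

*Step 3: counting competitors.* Condition on $\beta$ with $|S|\le2k$. For every $u\in\mathcal V$ with $\Delta(\operatorname{supp}u)\le\rho_p$, fix a decomposition $u=c+u_G$ from Lemma 6.2 with $r_1=a$ and $r_2=0$. This choice does not depend on $(X,Y)$.

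Under the average law of a row, the third argument of $\ell_T$ in (6.8) is $W=U+z+e$. By (6.5), in every weak limit $V\mid(W,v)\sim N(0,v)$, and hence $Ee^{\ell}=1$. Since $e^{\ell_T}\le e^\ell+e^{-T}$, we have $Ee^{\ell_T}\le e^{2\xi}$ for large $p$, uniformly in $u$ and $\beta$. Markov's inequality and the arithmetic–geometric mean inequality give
$$P\big((6.8)\text{ holds for }(u,G)\mid\beta\big)\le\exp\{kL\,\Gamma_1(u,G)-|G|L+5\xi n\}.$$

Fix $\zeta>0$ and take $\xi=\zeta/(10\nu)$. Let $\mathcal A$ be the set of those $u$ that satisfy both (6.8) and $\Gamma_1(u,G)\le F_p(1)-\zeta$, for their chosen $G$. By Lemma 6.2 and (6.1), at most $e^{lL+o(kL)}$ vectors $u$ have $|G|=l$. Therefore
$$E|\mathcal A|\le\exp\{kL(F_p(1)-\zeta/2+o(1))\}.$$
Given $(\beta,X,Y)$, the vector $b$ has law $\Pi$. So the probability that $b$ lies in $\mathcal A$ and satisfies (6.7) is at most $e^{-kL(\zeta/2-o(1))}$. Since $\zeta$ is arbitrary, the decomposition $b=c+b_G$ satisfies, w.o.p.,
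$$G\subset S'\setminus S,\qquad\Gamma_1(b,G)\ge F_p(1)-o(1).\tag{6.9}$$

*Step 4: the part $c$ consists of true signals.* For $r\in\mathcal V$, let $\mathcal C^*(r)$ consist of all restrictions $r_H$ and all members of the families $\mathcal C(r,r_H)$. It has $e^{o(kL)}$ elements. Let $\psi_T$ denote truncation to $[-T,T]$, and put
$$\hat J(u)=\frac1n\sum_i\psi_T(Y_i)\,\psi_{T^2}(u^Tx^{(i)}).$$
For fixed $T$, we claim that w.o.p.
$$|\hat J(u)-\langle a,u\rangle|\le C/T+o(1)\qquad\text{for all }u\in\mathcal C^*(a),$$
where $C$ does not depend on $T$. Given $\beta$, Hoeffding's inequality and a union bound replace $\hat J(u)$ by its mean. Removing the first truncation costs $C/T+o(1)$, by Lemma 6.1(d) and Cauchy–Schwarz. Removing the second costs at most $T\cdot E_x(u^Tx)^2/T^2\le C/T$. This proves the claim.

The same bound holds with $b$ in place of $a$, and $\hat J$ depends only on the data. Letting $T$ grow slowly, we obtain w.o.p.
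$$\langle a,u\rangle=\langle b,u\rangle+o(1)\qquad\text{for all }u\in\mathcal C^*(a)\cap\mathcal C^*(b).\tag{6.10}$$

Now decompose $a=c'+a_{G'}$ by Lemma 6.2, with $r_1=b$ and $r_2=c$. Both $c$ and $c'$ lie in $\mathcal C^*(a)\cap\mathcal C^*(b)$. Write $\simeq$ for equality up to $o(1)$. Lemma 6.2(i) and (6.10) give
$$
\begin{aligned}
\langle a,b\rangle&\simeq\langle a,c\rangle\simeq\langle b,c\rangle\simeq\langle c,c\rangle,\\
\langle a,b\rangle&\simeq\langle c',b\rangle\simeq\langle c',a\rangle\simeq\langle c',c'\rangle,\\
\langle c',c\rangle&\simeq\langle a,c\rangle.
\end{aligned}
$$
Thus $\langle c-c',c-c'\rangle=o(1)$, and (A2) gives $\|c-c'\|=o(1)$.

On $S\cap S'$ we have $c=b$ and $c'=a$, which proves the second assertion. Outside $S$ we have $c'=0$. Since $h$ has no mass at zero, Lemma 6.1(a) for $b$ shows that $c$ has only $o(k)$ nonzero entries outside $S$. So $G$ differs from $S'\setminus S$ in $o(k)$ elements. Each element changes $\Gamma_1$ by $O(1/k)$. The first assertion follows from (6.9) by exchanging $\beta$ and $\beta'$. ∎

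**Proof of Theorem 2.1.** Fix $0<\varepsilon<1/2$, and let $G^\pm\subset S$ maximize $\Gamma_{1\pm\varepsilon}(a,\cdot)$. Abbreviate $\Gamma=\Gamma_1(a,\cdot)$. This function is supermodular, because $\log(1+v)$ is concave. We use the comparison argument of Topkis (1978).

Suppose that $\Gamma(G)\ge\max\Gamma-\xi$. The definition of $G^+$ gives
$$\Gamma(G\cup G^+)\le\Gamma(G^+)-\varepsilon|G\setminus G^+|/k.$$
Also $\Gamma(G\cap G^+)\le\Gamma(G)+\xi$. Adding these and using supermodularity gives the first bound below. The second is obtained in the same way:
$$|G\setminus G^+|\le\xi k/\varepsilon,\qquad|G^-\setminus G|\le\xi k/\varepsilon.\tag{6.11}$$
Evaluating $\Gamma_{1\pm2\varepsilon}$ at $G^\pm$ and using Lemma 6.1(c), we have w.o.p.
$$\frac{|G^+|}k\le\frac{F(1+2\varepsilon)-F(1+\varepsilon)}\varepsilon+o(1),\qquad\frac{|G^-|}k\ge\frac{F(1-\varepsilon)-F(1-2\varepsilon)}\varepsilon-o(1).\tag{6.12}$$
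As $\varepsilon\to0$, these quotients tend to $F'(1+)$ and $F'(1-)$.

Let $q_j=1-fdr_j$. By Lemmas 6.1(c) and 6.3, (6.11) applies to $G=S\setminus S'$ with $\xi=o(1)$. Exceptional events contribute $o(k)$ to expectations, because $E|S|^2=O(k^2)$. Since $P(j\in S'\mid\beta,X,Y)=q_j$, we obtain
$$E\sum_{j\in G^-}q_j=o(k),\qquad E\sum_{j\in S\setminus G^+}(1-q_j)=o(k).\tag{6.13}$$

If $\mathrm{mFDR}\le\alpha$, then $E|\mathcal R|\le k/(1-\alpha)$. For any $\eta>0$, splitting according to whether $q_j\le\eta$ gives
$$E|\mathcal R\cap G^-|\le\eta E|\mathcal R|+\eta^{-1}E\sum_{j\in G^-}q_j.$$
Hence $E|\mathcal R\cap G^-|=o(k)$, and $\mathrm{mFNR}\ge(E|G^-|-o(k))/p$. Apply (6.12) and let $\varepsilon\to0$. ∎

**Proof of Theorem 3.1.** We have $E|\mathcal R_\alpha\setminus S|=E\sum_{j\in\mathcal R_\alpha}fdr_j\le\alpha E|\mathcal R_\alpha|$. Thus $\mathrm{mFDR}\le\alpha$ and $E|\mathcal R_\alpha|=O(k)$.

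An index outside $\mathcal R_\alpha$ has $1-q_j>\alpha$. So (6.13) gives $E|S\setminus\mathcal R_\alpha|\le E|G^+|+o(k)$. The bound on mFNR follows from (6.12).

Now let $F$ be differentiable at $1$, and put $G_w=\{j\in S:B_j^2I_j(w_p)<1\}$. By (6.4) and Lemma 6.1(c), $\Gamma(G_w)\ge F_p(1)-o(1)$ w.o.p. Thus (6.11) applies to both $G_w$ and $S\setminus S'$. Letting $\varepsilon\to0$ in (6.12) gives $E|G_w\triangle(S\setminus S')|=o(k)$.

Consequently (6.13) holds with $G_w$ in place of both $G^-$ and $G^+$. It follows that $\mathcal R_\alpha\cap G_w$ and $(S\setminus G_w)\setminus\mathcal R_\alpha$ have expected size $o(k)$. Finally,
$$(1-\alpha)E|\mathcal R_\alpha\setminus S|\le E\sum_{j\in\mathcal R_\alpha}q_j(1-q_j)=E\sum_{j\in\mathcal R_\alpha\cap S}(1-q_j)=o(k),$$
where the last sum is split over $G_w$ and $S\setminus G_w$. ∎

**Proof of Theorem 3.2.** The case $F(1)>0$ follows from Theorem 2.1 and the rule that rejects nothing. Suppose that $F(1+\varepsilon)=0$. Taking $w\equiv1$ in (2.2) shows that $B^2\ge1+\varepsilon$ almost surely, so $r>\vartheta$. Write $X_j$ for the $j$th column of $X$. Call a probability *negligible* if it is smaller than every power of $1/p$. Hoeffding's inequality gives $\max_j|\|X_j\|-1|=o(1)$ outside a negligible event.

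*Upper bound.* We refine a preliminary estimate by sample splitting, as in Ndaoud and Tsybakov (2020). Divide the rows into $N$ equal blocks. Discarding fewer than $N$ rows rescales $B$ by $1+o(1)$, which affects no step of the proof. By (3.1), for large fixed $N$, the limit function of any $N-1$ blocks still vanishes near $1$.

Let $b^l$ be a rounded posterior draw based on the rows outside block $l$. For that subsample, Lemma 6.3 and the bound $\max_G\Gamma_{1+\varepsilon'}=o(1)$, for some $\varepsilon'>0$, give $|S\setminus S'|=o(k)$. By symmetry, $|S'\setminus S|=o(k)$. Thus $d^l=\beta/\sqrt n-b^l$ satisfies $\|d^l\|=o(1)$ and $\|d^l\|_1=o(\sqrt k)$, w.o.p. Define
$$Z_j=\frac1{\sqrt n}\sum_l\sum_{i\in\text{block }l}x_j^{(i)}\Big(Y_i-\sum_{j'\ne j}x_{j'}^{(i)}b_{j'}^l\Big).$$
Then
$$Z_j=\beta_j\|X_j\|^2+X_j^Tz+\sum_l\ \frac1{\sqrt n}\sum_{i\in\text{block }l}x_j^{(i)}\sum_{j'\ne j}x_{j'}^{(i)}d_{j'}^l.$$
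The vector $d^l$ is independent of the rows in block $l$. Given $d^l$, the terms from that block are independent, and they are centered because $\Omega=I_p$. Their total variance is $o(1)$, and each is bounded by $M^2\|d^l\|_1/\sqrt n=o(L^{-1/2})$. By Bernstein's inequality, for every fixed $\eta>0$, the sum over $l$ exceeds $\eta\sqrt{2L}$ in absolute value with negligible probability.

Reject $H_j$ when $|Z_j|>(1+2\eta)\sqrt{2L}$. A null is rejected with probability at most $\pi_1^{(1+\eta)^2-o(1)}=o(\pi_1)$. For small $\eta$, a signal is missed with probability at most
$$\pi_1^{(\sqrt{r/\vartheta}-1-3\eta)^2-o(1)}.$$
Hence $\mathrm{mFDR}\to0$, and letting $\eta\to0$ gives the upper bound.

*Lower bound.* This is the bound of Ji and Zhao (2014), which we verify for random column norms. If $\mathrm{mFDR}\le\alpha$, the average probability of rejecting a null is $O(\pi_1)$.

Condition on $X$, $\beta_{-j}$ and $B_j$. Restrict to the event that $|B_j|\,\|X_j\|\le\sqrt{r/\vartheta}+\eta$, whose probability is bounded away from zero. By the Neyman–Pearson lemma, a test of conditional size $s$ misses the signal with probability at least
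$$\Phi\big(\Phi^{-1}(1-s)-(\sqrt{r/\vartheta}+\eta)\sqrt{2L}\big).$$
This is convex and decreasing in $s$. The average of $s$ over $j$ and over the restricted event is $O(\pi_1)$. Jensen's inequality therefore bounds the average miss probability below by $\pi_1^{(\sqrt{r/\vartheta}+\eta-1)^2+o(1)}$. Let $\eta\to0$. ∎

**Proof of Corollary 4.1.** Constant weights give the first assertion. The function $\varphi(s)=E(t-B^2s)_+$ is convex, with values in $[0,t]$. Since $E_xx_j^2=1$, Jensen's inequality gives $\varphi(I_j(w))\le E_x[x_j^2\varphi(w)]$. Summing over $j$ yields
$$F_p(t)\le F^\circ_{\nu_p}(t)+t\,E_x\big|\|x\|^2/p-1\big|.$$
The last term tends to zero, because (A1) gives uniform integrability. ∎

**Proof of Corollary 4.2.** By (6.4),
$$F_\nu^\circ(t)=\Big(t-\frac\nu2\log(1+2R/\nu)\Big)_+.$$
The function $\frac\nu2\log(1+2R/\nu)$ increases in $\nu$. Part (a) follows from Corollary 4.1 and Theorem 3.1.

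For (b), pass to a subsequence along which $\|x\|^2/p$ converges in law to a nonconstant variable $\chi$. By (A1), $E\chi=1$. Taking $w=\{1+2R\|x\|^2/(\nu_pp)\}^{-1}$ in (2.2) gives
$$\liminf F_p(1)\ge1-\frac\nu2E\log(1+2R\chi/\nu).$$
By strict concavity, the right side is positive at $\nu^*$, and so also for slightly larger $\nu$. Apply Theorem 2.1 along a further subsequence on which (2.3) holds.

For the upper bound in (c), put $y=|S\setminus G^-|/k$. The inequality $\Gamma_{1-\varepsilon}(a,G^-)\ge\Gamma_{1-\varepsilon}(a,S)$ and Jensen's inequality give, w.o.p.,
$$(1-\varepsilon)y\le\frac{\nu_p}2E_x\log(1+v_{a,S\setminus G^-})\le\frac\nu2\log(1+2Ry/\nu)+o(1).$$
As $\varepsilon\to0$, the largest solution of the limiting inequality tends to $\nu/\nu^*$. The proof of Theorem 2.1 bounds the power by $Ey+o(1)$.

For the lower bound in (c), fix $0<y<\nu/\nu^*$, and choose $s<1$ with $\nu s/y>\nu^*$. With probability $s$, let a row have independent entries $\pm s^{-1/2}$ on the first $\lfloor yp\rfloor$ predictors and zeros elsewhere. Otherwise, let it have independent entries $\pm(1-s)^{-1/2}$ on the remaining predictors and zeros elsewhere. Then $\Omega=I_p$ and (A1) holds.

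The squared predictors have only two possible patterns, so (2.2) separates:
$$F=y\,F^\circ_{\nu s/y}+(1-y)\,F^\circ_{\nu(1-s)/(1-y)}.$$
The first term vanishes near $1$, so $F'(1+)\le1-y$. By Theorem 3.1, the limiting power is at least $y$. ∎
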